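# RMSprop Extremum Seeking Climbs the Cost Below a Critical Dither Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** RMSprop Extremum Seeking Control (RMSpESC) is known to be practically stable when the dither amplitude $a$ is chosen first and the dither rate $\omega$ is then made large. We ask what it does when the rate is chosen first and the amplitude is reduced afterwards. We show that it follows an explicit drift law that differs from its average system. For a large fixed rate, the direction of the drift is decided by a sharp threshold on the ratio of the dither speed $a\omega$ to the gain. Above the threshold the seeker descends. Below it, solutions diverge even on quadratic costs, and for matched channels we locate the boundary of the region of attraction. With no additive dither at all, the seeker minimizes a positive cost if its squared-gradient filter is more than twice as fast as its gradient filter, and climbs the cost if it is less than twice as fast.

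## I. Introduction

Extremum Seeking Control (ESC) optimizes an unknown cost by perturbing its input and correlating the measured output with a demodulation signal [2], [3]. The speed of the basic scheme depends on the unknown curvature of the cost. To reduce this dependence, McNamee and Nili Ahmadabadi [1] introduced the RMSpESC, which divides each component of the gradient estimate by a running root mean square. They proved semiglobal practical stability with two small parameters, $a$ and then $\omega^{-1}$, where the general framework [4] needs three. They also pointed out that their theorem does not say how the region of attraction depends on $a$, $\omega$, or the signals.

Related work treats the same high-frequency regime. Practical stability is derived from stability of a model-based system in [5], Lyapunov functions for adaptive model-based systems are built in [6], and Lie bracket realizations of RMSprop are given in [7]. Global results exist for other, nonadaptive laws [8], [9]. None of these describes the RMSpESC when $a\omega$ is comparable to the gain.

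That regime is a natural one. The rate is limited by the hardware, whereas the amplitude can always be lowered, and some designs drive it to zero [10]. Moreover, the RMSprop quotient cancels the factor $1/a$ in the demodulation signal. Unlike the basic scheme, the RMSpESC therefore has a limit as $a\to0$ at fixed gain and rate. We ask what this limiting system does, and how much dither the RMSpESC needs.

Several ingredients of the answer have precedents. Correlation between the numerator and denominator biases Adam and RMSprop when the data are asymmetric [11], [12]. Here the forcing is symmetric, and the feedback loop creates the asymmetry. Oscillations that set the RMSprop denominator appear, in discrete time, in the central flows of [13]. Lie bracket ESC [14] probes the cost through the update law, and logarithmic feedback is introduced by design in [15]. Our proof uses periodic adjoint solutions, as in Malkin's method for weakly perturbed oscillators [16].

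*Main Contribution*: We derive the drift law of the RMSpESC at finite dither speed, in every dimension and with constants that do not depend on the cost. It gives a closed-form threshold between descent and divergence, the speed of both, and the boundary of the region of attraction. To our knowledge, these are the first results that identify the region of attraction of the RMSpESC or give a sharp tuning condition for it.

*Notation*: The norm $\|\cdot\|$ is Euclidean, and $\langle\phi\rangle$ is the mean of a periodic function $\phi$. The *primitive* of a periodic function of mean zero is its antiderivative of mean zero. The Kronecker symbol is $\delta_{ij}$.

## II. Problem Statement

The sensor output is $y=J(\hat\theta+ap(\omega t))$, where $J\in\mathcal C^1(\mathbb R^n)$ is the cost and $p$ is the dither signal. We write the demodulation signal as $\mu(\omega t)/a$. The RMSpESC of [1] is

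$$
\begin{aligned}
\dot{\hat\theta}_i&=-\frac{k\,\hat g_i}{\sqrt{\hat v_i+\varepsilon}},\qquad \hat g_i=\frac{\mu_i(\omega t)}{a}\,y,\\
\dot{\hat v}_i&=\omega_v(\hat{\mathfrak g}_i^2-\hat v_i),\qquad
\dot{\hat{\mathfrak g}}_i=\omega_g(\hat g_i-\hat{\mathfrak g}_i),
\end{aligned}\tag{1}
$$

for $i=1,\dots,n$, with $k,\varepsilon,\omega_v,\omega_g>0$. We work on the invariant set $\hat v_i\ge0$. The signals and the filter rates $\omega_v,\omega_g$ are fixed throughout, and the next two assumptions are always in force.

**Assumption 1.** The signals $p,\mu:\mathbb R\to\mathbb R^n$ are continuous and $2\pi$-periodic, and $\langle\mu_ip_j\rangle=\delta_{ij}$. No $\mu_i$ vanishes identically on an interval, and for each $i$ there is a $\tau_i$ with $\mu_i(\tau+\tau_i)=-\mu_i(\tau)$ for all $\tau$.

Let $M_i$ be the primitive of $\mu_i$, and define

$$
b_i=\langle M_i^2\rangle^{1/2},\qquad c_i=\frac{\langle M_i^4\rangle-b_i^4}{4b_i^3}.\tag{2}
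$$

Since $M_i$ is continuous and changes sign, $M_i^2$ is not constant, so $c_i>0$. Let $U_i$ be the primitive of $M_i^2-b_i^2$.

**Assumption 2.** For $i\ne j$, $\langle\mu_iM_j\rangle=\langle\mu_iU_iM_j\rangle=0$.

The usual sinusoids are $p_i=r_i\sin(\omega_i'\tau)$ and $\mu_i=(2/r_i)\sin(\omega_i'\tau)$ with $r_i>0$. They satisfy both assumptions if the $\omega_i'$ are distinct positive integers and none is three times another. In that case

$$
b_i=\frac{\sqrt2}{r_i\omega_i'},\qquad c_i=\frac{b_i}{8}.\tag{3}
$$

For the semiglobal result we use the cost class of [1]. We keep the minimum value explicit, because it affects the dynamics at a finite rate.

**Assumption 3.** The cost $J$ is radially unbounded, its only critical point is its minimizer $0$, and $J^*=J(0)\ge0$.

## III. RMSprop Extremum Seeking at Finite Dither Speed

Define

$$
\sigma=\frac{a\omega}{k},\qquad \beta=\frac{\omega_v}{\omega_g},\qquad \kappa=\frac{k}{\omega_g},\qquad \varepsilon_a=(\sigma\kappa)^2\varepsilon .
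$$

In the variables $g=\sigma\kappa\,\hat{\mathfrak g}$ and $v=(\sigma\kappa)^2\hat v$, system (1) becomes

$$
\dot{\hat\theta}_i=-\frac{\kappa\,\omega\mu_i(\omega t)\,y}{\sqrt{v_i+\varepsilon_a}},\qquad
\dot g_i=\omega\mu_i(\omega t)\,y-\omega_gg_i,\qquad
\dot v_i=\omega_v(g_i^2-v_i).\tag{4}
$$

This system is also defined for $a=0$, where $\sigma=\varepsilon_a=0$, provided $v_i>0$. We include that case. Define the following functions of the parameter:

$$
W=\sqrt{J^2+\varepsilon_a},\qquad s_i=\sqrt{b_i^2J^2+\varepsilon_a},\qquad q_i=\frac{b_iJ}{s_i}.
$$

Let $D$ be the diagonal matrix with entries

$$
D_{ii}=\frac{W}{s_i}\Big[\sigma(1+\beta q_i^2)-c_i\,\beta q_i^3\,(2-\beta q_i^2)\Big].\tag{5}
$$

The drift law holds when the filter states have the size of the signal being filtered and the cost varies slowly on the length scale $\kappa$.

**Definition 1.** A state is *$B$-warm* if $|g_i|\le BW(\hat\theta)$ and $W(\hat\theta)/B\le\sqrt{v_i+\varepsilon_a}\le BW(\hat\theta)$ for all $i$. It is *$B$-admissible* if it is $B$-warm, or if $a>0$ and $\|(\hat\theta,\hat v,\hat{\mathfrak g})\|\le B$.

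**Definition 2.** A point $\theta$ with $W(\theta)>0$ is *$\eta$-flat* if $\kappa\|\nabla J(\theta')\|\le\eta W(\theta)$ whenever $\|\theta'-\theta\|\le\kappa/\eta$. It is *$\eta$-regular* if, in addition, $\|\nabla J(\theta')-\nabla J(\theta)\|\le\eta\|\nabla J(\theta)\|$ for these $\theta'$.

**Theorem 1 (Drift law).** Let $\bar\sigma,\delta>0$. There is an $\omega^*$ such that, for each $\omega\ge\omega^*$ and $B\ge1$, there are $\eta,C>0$ with the following property. Take any $J\in\mathcal C^1$, any $k,\varepsilon>0$, any $\sigma\in[0,\bar\sigma]$, and a solution of (4) that is $B$-warm at time $t_0$.

(a) As long as $\hat\theta(t)$ is $\eta$-flat, the solution exists, is $C$-warm, and satisfies $\|\dot{\hat\theta}\|\le Ck$.

(b) If $\hat\theta(t)$ is $\eta$-regular on $[t_0,t_f)$, where $t_f\le\infty$, there is a continuous piecewise linear curve $z$ on this interval with $\|z-\hat\theta\|\le C\kappa$ and, almost everywhere,

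$$
\dot z=-k\kappa\,\frac{D(z)\nabla J(z)+\xi}{W(z)},\qquad \|\xi(t)\|\le\delta\|\nabla J(z(t))\|.\tag{6}
$$

The first term of (5) is due to the dither. The second survives when $a=0$. Informally, $\hat\theta$ oscillates, and $v_i$ gains more on the uphill side of each oscillation, which shortens the return stroke. A shift in the mean of $g_i$ opposes this effect and dominates when $\beta q_i^2>2$. The adaptation is essential: the scalar law $\dot\theta=-k\mu(\omega t)J(\theta)$ with $J>0$ has no drift, since $\int d\theta/J$ is periodic along it.

As $J/\sqrt{\varepsilon_a}\to+\infty$, we have $q_i\to1$, and $D$ tends to

$$
D_\infty=\operatorname{diag}\frac{(1+\beta)(\sigma-\sigma_i)}{b_i},\qquad
\sigma_i=c_i\,\frac{\beta(2-\beta)}{1+\beta}.\tag{7}
$$

The drift law then becomes $\dot z\approx-k\kappa D_\infty\nabla\log J(z)$. The critical ratio of dither speed to gain is

$$
\sigma^*=\max_i\sigma_i .
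$$

For every choice of signals, $\sigma^*$ has the sign of $2\omega_g-\omega_v$.

**Theorem 2 (Descent and ascent).** Let Assumption 3 hold. Fix $\sigma\ge0$ with $\sigma>\sigma^*$ or $\sigma<\min_i\sigma_i$. If $\sigma=0$, suppose $J^*>0$. There is an $\omega^*$, independent of $J$ and $\varepsilon$, such that for all $\omega\ge\omega^*$, $B\ge1$, $\bar J>J^*$ and $\zeta>0$ there are $k^*,\lambda>0$ with the following property. Let $k<k^*$ and $a=\sigma k/\omega$, and take a $B$-admissible initial state with $J_0=J(\hat\theta(0))\le\bar J$.

(a) If $\sigma>\sigma^*$, then for all $t\ge0$,
$$J(\hat\theta(t))\le\max\{J^*,\,J_0-\lambda k^2t\}+\zeta .$$

(b) If $\sigma<\min_i\sigma_i$ and $J_0\ge J^*+\zeta$, then until the cost reaches $\bar J$,
$$J(\hat\theta(t))\ge J_0+\lambda k^2t-\zeta/2 .$$

In particular, with $a=0$ the RMSpESC minimizes positive costs when $\omega_v>2\omega_g$ and climbs them when $\omega_v<2\omega_g$.

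The next theorem shows that $\sigma^*$ cannot be lowered, and it does not require a small gain. Call $J_\infty$ *homogeneous of degree $\nu>0$* if it is positive and $\mathcal C^1$ away from $0$ and $J_\infty(r\theta)=r^\nu J_\infty(\theta)$ for $r>0$. When $D_\infty$ is invertible, let $\Phi(\theta)=\theta^\top D_\infty^{-1}\theta$.

**Theorem 3 (Return and divergence).** Suppose $\nabla J=\nabla J_\infty+o(\|\theta\|^{\nu-1})$ as $\|\theta\|\to\infty$, with $J_\infty$ homogeneous of degree $\nu$. Let $\Sigma\subset[0,\infty)$ be compact and contain no $\sigma_i$, and let $\zeta\in(0,1)$. There is an $\omega^*$ such that for all $\omega\ge\omega^*$, $B\ge1$ and $\bar k,\varepsilon>0$ there is an $R>0$ with the following property. Let $k\le\bar k$ and $\sigma\in\Sigma$, and take a $B$-warm initial state with $\Phi_0=\Phi(\hat\theta(0))$.

(a) If $\sigma>\sigma^*$ and $\Phi_0\ge R$, then $\hat\theta$ reaches the ellipsoid $\{\Phi\le R\}$, and the first such time $t_R$ satisfies
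$$\big|2\nu k\kappa\,t_R-(\Phi_0-R)\big|\le\zeta\Phi_0 .$$

(b) If $\sigma<\sigma^*$ and $\Phi_0\le-R(1+\|\hat\theta(0)\|)$, then the solution exists for all $t\ge0$, $\|\hat\theta(t)\|\to\infty$, and
$$\limsup_{t\to\infty}\left|\frac{\Phi(\hat\theta(t))}{2\nu k\kappa\,t}+1\right|\le\zeta .$$

The theorem covers every polynomial cost whose leading form is positive definite. The condition in (b) holds far enough along every ray on which $\Phi<0$. If $\sigma<\min_i\sigma_i$, it holds everywhere outside a ball. So let $\omega_v<2\omega_g$, take any gain, and fix a large rate. For all sufficiently small $a$, every $B$-warm solution that starts outside one fixed ball diverges. This is consistent with [1], whose order of limits sends $\sigma$ to infinity.

When $J^*=0$, the term $\varepsilon_a$ preserves a region of attraction below the threshold. We locate its boundary for *matched* channels, meaning $b_i=b$ and $c_i=c$ for all $i$. This includes every scalar problem, and sinusoids with equal products $r_i\omega_i'$.

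**Theorem 4 (Region of attraction).** Let the channels be matched, let $J$ be homogeneous of degree $\nu>1$, and fix $0<\sigma<\sigma^*$. The equation

$$c\beta q^3(2-\beta q^2)=\sigma(1+\beta q^2)$$

has a unique root $q_c\in(0,1)$. Set

$$
J_c=\frac{a\omega\sqrt\varepsilon}{b\,\omega_g}\,\frac{q_c}{\sqrt{1-q_c^2}}.\tag{8}
$$

For each $\zeta\in(0,1)$ there is an $\omega^*$ such that, for all $\omega\ge\omega^*$ and $B\ge1$, there are $k^*,C>0$ with the following property. Let $k<k^*$ and $a=\sigma k/\omega$, and take a $B$-admissible initial state.

(a) If $J(\hat\theta(0))\le(1-\zeta)J_c$, then $\limsup_{t\to\infty}\|\hat\theta(t)\|\le Ck$.

(b) If $J(\hat\theta(0))\ge(1+\zeta)J_c$, then $\|\hat\theta(t)\|\to\infty$ as $t\to\infty$.

## IV. Drift and Stability Proofs

In place of the average system we use a *frozen system*, in which the output is constant but the demodulation signal still oscillates. Until the end of the proof of Theorem 1, choose the time unit so that $\omega_g=1$. Then $k=\kappa$, $\omega_v=\beta$ and $a=\sigma\kappa/\omega$. The signals and their primitives are evaluated at $\omega t$.

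The equations (4) are unchanged if $y$ and $g$ are divided by a positive constant and $v$ and $\varepsilon_a$ by its square. It therefore suffices to freeze the output at $y=w\in[-1,1]$, with $\varepsilon_a=1-w^2$. For periodic $\phi$, let $G\phi$, $V\phi$, $G^*\phi$ and $V^*\phi$ be the periodic solutions of

$$
\dot x=\phi-x,\qquad \dot x=\beta(\phi-x),\qquad \dot x=x-\phi,\qquad \dot x=\beta(x-\phi),
$$

respectively. The periodic filter states of the frozen system are

$$
\bar g_i=w\,G(\omega\mu_i),\qquad \bar v_i=V(\bar g_i^2),\qquad \bar s_i=\sqrt{\bar v_i+1-w^2}.
$$

Call a function in channel $i$ *odd* if a time shift by $\tau_i/\omega$ changes its sign, and *even* if the shift leaves it unchanged. Odd functions have mean zero. Since $\bar g_i$ is odd and $\bar s_i$ is even, the equation

$$\dot\rho_i=-w\,\omega\mu_i/\bar s_i$$

has a unique periodic solution of mean zero, which is odd. The frozen parameter oscillates as $\kappa\rho$ and does not drift. Define

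$$
P_i=V^*(-\dot\rho_i/\bar s_i^2),\qquad Q_i=G^*(\bar g_iP_i),\qquad K_i=\omega\mu_i(\bar s_i^{-1}-Q_i).
$$

Then $P_i$ is odd, $Q_i$ is even, and $K_i$ is odd. In particular, $\langle K_i\rangle=0$.

Now let $y=w+\tilde y$, $g_i=\bar g_i+\tilde g_i$ and $v_i=\bar v_i+\tilde v_i$. The deviations satisfy

$$
\dot{\tilde g}_i=\omega\mu_i\tilde y-\tilde g_i,\qquad
\dot{\tilde v}_i=\beta(2\bar g_i\tilde g_i+\tilde g_i^2-\tilde v_i).\tag{9}
$$

For fixed $\omega$ and $|\tilde v_i|\le\bar s_i^2/2$, Taylor's theorem gives

$$
\frac{\dot{\hat\theta}_i}{\kappa}=\dot\rho_i-\frac{\omega\mu_i}{\bar s_i}\tilde y-\frac{\dot\rho_i}{2\bar s_i^2}\tilde v_i+O(\tilde y^2+\tilde v_i^2).
$$

Direct differentiation using (9) gives

$$
\frac{d}{dt}\Big(\frac{P_i\tilde v_i}{2\beta}+Q_i\tilde g_i\Big)=\frac{\dot\rho_i}{2\bar s_i^2}\tilde v_i+\omega\mu_iQ_i\tilde y+\frac12P_i\tilde g_i^2 .
$$

Adding the two equations yields

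$$
\frac{d}{dt}\Big(\frac{\hat\theta_i}{\kappa}-\rho_i+\frac{P_i\tilde v_i}{2\beta}+Q_i\tilde g_i\Big)=-K_i\tilde y+O(\tilde y^2+\tilde g_i^2+\tilde v_i^2).\tag{10}
$$

Thus $K$ is the demodulation signal that the adaptive loop effectively applies. The effective dither, in units of $\kappa$, is $\rho+\sigma p/\omega$. Their correlation is the matrix

$$N_{ij}(w)=\big\langle K_i\,(\rho_j+\sigma p_j/\omega)\big\rangle .$$

For given $\sigma$, the matrix (5) depends only on $w=J/W$ and is Lipschitz in it. We write it as $D(w)$.

**Lemma 1.** As $\omega\to\infty$, $N(w)=D(w)+O(1/\omega)$, uniformly in $w\in[-1,1]$ and $\sigma\in[0,\bar\sigma]$.

*Proof.* Here $W=1$, so $s_i^2=b_i^2w^2+1-w^2\ge\min\{1,b_i^2\}$. Put $h_i=w/s_i=q_i/b_i$. Write $\simeq$ for equality up to a uniform $O(1/\omega)$ error.

A function of period $2\pi/\omega$ whose derivative is bounded by $L$ differs from its mean by at most $2\pi L/\omega$. Hence, for uniformly bounded $\phi$, each of $G\phi,V\phi,G^*\phi,V^*\phi$ is $\simeq\langle\phi\rangle$. We also have $G\dot\phi=\phi-G\phi$ and $V^*\dot\phi=\beta(V^*\phi-\phi)$.

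Since $\omega\mu_i$ is the time derivative of $M_i$, it follows that $\bar g_i\simeq wM_i$, $\bar v_i\simeq w^2b_i^2$ and $\bar s_i\simeq s_i$. Therefore

$$
\frac{d}{dt}\bar s_i^{-1}=-\frac{\beta(\bar g_i^2-\bar v_i)}{2\bar s_i^3}\simeq-\frac{\beta h_i^2}{2s_i}(M_i^2-b_i^2).
$$

Let $\alpha_i=\langle\bar s_i^{-1}\rangle\simeq1/s_i$, and let $Z_i$ be the primitive of the odd function $\mu_iU_i$. Integrating this relation, and then the equation for $\rho_i$, gives

$$
\begin{aligned}
\bar s_i^{-1}&=\alpha_i-\frac{\beta h_i^2}{2s_i\omega}U_i+O(\omega^{-2}),\\
\rho_i&=-w\alpha_iM_i+\frac{\beta h_i^3}{2\omega}Z_i+O(\omega^{-2}).
\end{aligned}\tag{11}
$$

Next, write

$$-\dot\rho_i\bar s_i^{-2}=-\frac{d}{dt}(\rho_i\bar s_i^{-2})+\rho_i\frac{d}{dt}\bar s_i^{-2}.$$

Both $\rho_i\bar s_i^{-2}$ and the last term are uniformly bounded and odd. Hence $P_i\simeq\beta\rho_i/s_i^2$ and $\bar g_iP_i\simeq-\beta h_i^2M_i^2/s_i$. Consequently,

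$$
Q_i\simeq-\frac{\beta q_i^2}{s_i},\qquad \dot Q_i=Q_i-\bar g_iP_i\simeq\frac{\beta h_i^2}{s_i}(M_i^2-b_i^2).
$$

Integrating the second relation and using (11), we obtain

$$
K_i\simeq\omega\alpha_i'\mu_i-\frac{3\beta h_i^2}{2s_i}\mu_iU_i,\qquad
\alpha_i':=\alpha_i-\langle Q_i\rangle\simeq\frac{1+\beta q_i^2}{s_i}.\tag{12}
$$

By Assumption 1, $\langle K_i\,\sigma p_j/\omega\rangle\simeq\delta_{ij}\sigma(1+\beta q_i^2)/s_i$. This is the first term of (5).

In $\langle K_i\rho_j\rangle$, the term of order $\omega$ is a multiple of $\langle\mu_iM_j\rangle$. It vanishes for $i\ne j$ by Assumption 2, and for $i=j$ because $\mu_iM_i=(M_i^2/2)'$. Put $X_{ij}=\langle\mu_iU_iM_j\rangle$. Integration by parts gives $\langle\mu_iZ_j\rangle=-X_{ji}$, so (11) and (12) yield

$$
\langle K_i\rho_j\rangle\simeq\frac{\beta}{2s_i}\Big[3h_i^2h_jX_{ij}-(1+\beta q_i^2)h_j^3X_{ji}\Big].
$$

For $i\ne j$ the right side is zero by Assumption 2. For $i=j$, another integration by parts gives

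$$X_{ii}=-\tfrac12\big\langle M_i^2(M_i^2-b_i^2)\big\rangle=-2c_ib_i^3 .$$

Thus $\langle K_i\rho_i\rangle\simeq-c_i\beta q_i^3(2-\beta q_i^2)/s_i$, which is the second term of (5). ∎

*Proof of Theorem 1.* By Lemma 1, choose $\omega^*$ so that $\|N(w)-D(w)\|\le\delta/2$ for $\omega\ge\omega^*$, and fix such an $\omega$. We divide time into windows $[t_l,t_{l+1}]$ with $t_l=t_0+lT$, where $T$ is a large multiple of $2\pi/\omega$. We choose $T$ first and $\eta$ afterwards.

In this proof, $C$ and the constants in $O(\cdot)$ depend only on the signals, $\beta$, $\bar\sigma$ and $\omega$. Constants $C_T$ may also depend on $T$ and $B$. The constant in the theorem will be of the second kind.

Put

$$
\theta_l=\hat\theta(t_l),\qquad W_l=W(\theta_l),\qquad w_l=\frac{J(\theta_l)}{W_l},\qquad \gamma_l=\frac{\kappa\nabla J(\theta_l)}{W_l}.
$$

Let $\bar\gamma_l$ be the maximum of $\kappa\|\nabla J\|/W_l$ on the ball of radius $\kappa/\eta$ about $\theta_l$. Then $\bar\gamma_l\le\eta$ if $\theta_l$ is flat, and also $\bar\gamma_l\le2\|\gamma_l\|$ if it is regular.

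On window $l$, divide $y,g$ by $W_l$ and $v,\varepsilon_a$ by $W_l^2$, and take deviations from the frozen system with $w=w_l$. Let $E_l$ be the largest of the $|\tilde g_i|$ and $|\tilde v_i|$ at time $t_l$. Enlarging $B$, we may assume that the state at $t_l$ is $B$-warm whenever $E_l$ is small enough.

*Step 1: The filters stay warm.* Suppose the state at $t_l$ is $B$-warm and $\theta_l$ is $\eta$-flat. Since $v_i+\varepsilon_a$ decays at exponential rate at most $\beta$, the normalized denominator is at least $1/C_T$ on the window. While $\|\hat\theta+ap-\theta_l\|\le\kappa/\eta$, flatness gives $|\tilde y|\le1$, and hence $\|\dot{\hat\theta}\|\le C_T\kappa$. For small $\eta$, this ball is therefore not left during the window. Set

$$
\Delta_l=\bar\gamma_l\Big(1+\max_{[t_l,t_{l+1}]}\frac{\|\hat\theta-\theta_l\|}{\kappa}\Big)\le C_T\eta .
$$

The quantities $|\tilde y|$, $|W_{l+1}/W_l-1|$ and $|w_{l+1}-w_l|$ are all $O(\Delta_l)$. Solving the cascade (9), with $\lambda_0=\min\{1,\beta\}/2$, gives

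$$
|\tilde g_i(t)|+|\tilde v_i(t)|\le Ce^{-\lambda_0(t-t_l)}(E_l+E_l^2)+C\Delta_l .\tag{13}
$$

The frozen states are Lipschitz in $w$, so changing the normalization at $t_{l+1}$ gives

$$
E_{l+1}\le Ce^{-\lambda_0T}(E_l+E_l^2)+C\Delta_l .\tag{14}
$$

Warmness bounds $E_l$ in terms of $B$. For $T$ large and then $\eta$ small, (14) makes $E_{l+1}$ smaller than any prescribed constant. The state at $t_{l+1}$ is then $B$-warm again, and (a) follows by induction. By (13), we may also arrange that $E_l\le1$ and $|\tilde v_i|\le\bar s_i^2/2$ on every window with $l\ge1$.

*Step 2: The displacement over one window.* Let $l\ge1$, let $\theta_l$ be $\eta$-regular, and take $\eta$ so small that $T\Delta_l\le1$ and $T^2\eta\le1$. Integrate (10) and use (13). The boundary terms are $O(E_l+\Delta_l)$, and the quadratic terms integrate to $O(E_l^2+T\Delta_l^2)$. Thus

$$
\frac{\hat\theta(t)-\theta_l}{\kappa}=\rho(t)-\rho(t_l)-\int_{t_l}^tK\tilde y\,dt'+O(E_l+\Delta_l).\tag{15}
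$$

The right side is $O(1)$. Hence $\Delta_l\le C\|\gamma_l\|$, with a constant independent of $T$. Regularity and (15) now give

$$
\tilde y=\gamma_l^\top\big(\rho(t)-\rho(t_l)+\sigma p/\omega\big)+O\big((T\eta+E_l)\|\gamma_l\|\big).
$$

Insert this into (15) at $t=t_{l+1}$. The window consists of whole periods and $\langle K\rangle=0$. Since $T^2\eta\le1$ and $T\|\gamma_l\|\le1$, we obtain

$$
\frac{\theta_{l+1}-\theta_l}{\kappa}=-TN(w_l)\gamma_l+O(E_l+\|\gamma_l\|).\tag{16}
$$

*Step 3: Removing the transient.* For large $T$ and $l\ge1$, (14) gives $E_{l+1}\le E_l/4+C\|\gamma_l\|$. Regularity gives $\|\gamma_l\|\le2\|\gamma_{l+1}\|$. By induction,

$$E_l\le4^{1-l}+C\|\gamma_l\| .$$

The error in (16) therefore splits as $e_l+e_l'$, with $\|e_l\|\le C\|\gamma_l\|$ and $\|e_l'\|\le C4^{-l}$. Put $e_0=0$. Let $z(t_0)=\theta_0$, and on window $l$ let

$$\dot z=\kappa\big(-N(w_l)\gamma_l+e_l/T\big).$$

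The first window contributes $O(C_T\kappa)$ to $z-\hat\theta$, and the $e_l'$ are summable. Hence $\|z-\hat\theta\|\le C_T\kappa$ at all times.

On window $l$, regularity of $\theta_l$ then shows that $J(z)/W(z)=w_l+O(C_T\eta)$ and $\kappa\nabla J(z)/W(z)=\gamma_l+O(C_T\eta\|\gamma_l\|)$. So (6) holds with relative error at most $\delta/2+C/T+C_T\eta$. This is less than $\delta$ for $T$ large and then $\eta$ small. ∎

We now return to the original time unit. The next lemma verifies the hypotheses of Theorem 1 at small gain and shows that bounded initial filter states, including zero, warm up by themselves.

**Lemma 2.** Let Assumption 3 hold. Fix $\omega$, $\varepsilon$ and $\sigma$, with $\sigma>0$ or $J^*>0$.

(a) Given $\eta>0$ and a compact set $\mathcal K$, every point of $\mathcal K$ is $\eta$-flat for all small $k$. If $0\notin\mathcal K$, every point is also $\eta$-regular.

(b) Let $\sigma>0$, $B\ge1$ and $\zeta'\in(0,1/8)$. There are $t_w\in(0,1]$ and $B'$ such that the following holds for all small $k$. A solution with $\|(\hat\theta,\hat v,\hat{\mathfrak g})(0)\|\le B$ is $B'$-warm at time $t_w$, and $|J(\hat\theta(t))-J(\hat\theta(0))|\le\zeta'W(\hat\theta(0))$ on $[0,t_w]$.

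*Proof.* (a) Where $J$ is bounded away from zero, the ratio $\kappa\|\nabla J(\theta')\|/W(\theta)$ is $O(\kappa)$. If $J^*=0$, then $\sigma>0$ and the ratio is at most $\|\nabla J(\theta')\|/(\sigma\sqrt\varepsilon)$. This is less than $\eta$ on a fixed neighborhood of $0$. Regularity follows because $\nabla J$ is uniformly continuous on compact sets and is nonzero on $\mathcal K$.

(b) Constants here are independent of $k$. Put $W_0=W(\hat\theta(0))$. By (a), while $\|\hat\theta\|\le B+1$ we have $|y-J(\hat\theta)|=o(W)$ uniformly as $k\to0$. Since $\kappa/\sqrt{\varepsilon_a}$ is constant, (4) gives $\|\dot{\hat\theta}\|\le CW$, and hence $|\dot W|\le|\dot J|\le CW$. Gronwall's inequality gives the bound on $J$ for a small fixed $t_w$, and keeps $\hat\theta$ in the ball.

Initially $|g_i|$ and $\sqrt{v_i}$ are $O(\sqrt{\varepsilon_a})=O(W_0)$. As $y=O(W_0)$, the upper bounds in Definition 1 hold at $t_w$. If $J(\hat\theta(0))\le\sqrt{\varepsilon_a}$, the lower bound holds as well, because $\varepsilon_a\ge W_0^2/2$.

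Otherwise $y\ge W_0/2$ on $[0,t_w]$. Choose a nonzero smooth $\varphi\ge0$ supported in a subinterval of $(0,t_w)$ on which $\mu_i(\omega t)$ has a strict sign. Then

$$
\frac{W_0}{C}\le\Big|\int\varphi\,\omega\mu_iy\,dt\Big|=\Big|\int g_i(\omega_g\varphi-\dot\varphi)\,dt\Big|\le C\Big(\int_0^{t_w}g_i^2\,dt\Big)^{1/2}\le C\sqrt{v_i(t_w)},
$$

where the last step uses the equation for $v_i$. This is the lower bound. ∎

*Proof of Theorem 2.* By Lemma 2(b), an admissible state becomes warm within unit time and with an arbitrarily small change in cost. After adjusting $\zeta$, $B$ and $\bar J$, it suffices to treat warm initial states.

The matrix $D_\infty$ is positive definite in (a) and negative definite in (b). Take $\omega^*$ from Theorem 1 with $\delta=\frac14\min_i|(D_\infty)_{ii}|$. This choice does not involve $J$ or $\varepsilon$.

For small $k$, Lemma 2(a) and Theorem 1(a) show that the state is $C$-warm as long as $J(\hat\theta)\le\bar J+\zeta$. We may therefore apply Theorem 1(b), with $C$ in place of $B$, on any interval $[t',t]$ within this period that $\hat\theta$ spends in the shell

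$$\mathcal A=\{J^*+\zeta/4\le J\le\bar J+\zeta\}.$$

As $k\to0$, we have $\varepsilon_a\to0$, so $D\to D_\infty$ uniformly near $\mathcal A$. Also $\|\nabla J\|^2/W$ is bounded below there. By (6), there is a $\lambda>0$ such that $\frac{d}{dt}J(z)\le-\lambda k^2$ in (a) and $\frac{d}{dt}J(z)\ge\lambda k^2$ in (b). Since $\|z-\hat\theta\|=O(k)$,

$$
\pm\big[J(\hat\theta(t))-J(\hat\theta(t'))\big]\le-\lambda k^2(t-t')+\zeta/4,\tag{17}
$$

with the upper sign in (a) and the lower sign in (b).

For (a), suppose $\hat\theta(t)\in\mathcal A$. Take $t'$ to be the last time up to $t$ at which $J(\hat\theta)=J^*+\zeta/4$, or $t'=0$ if there is none. Then (17) gives the claim with $\zeta/2$ in place of $\zeta$. In particular, the level $\bar J+\zeta$ is never reached. For (b), take $t'=0$. Then (17) gives the claim and shows that the inner boundary of $\mathcal A$ is not reached first. ∎

*Proof of Theorem 3.* Integration along rays gives $J=J_\infty+o(\|\theta\|^\nu)$. Euler's identity $\theta^\top\nabla J_\infty=\nu J_\infty$ shows that $\nabla J_\infty\ne0$ on the unit sphere. Hence, for each $\eta$, all sufficiently distant points are $\eta$-regular. Moreover, as $\|\theta\|\to\infty$,

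$$
D\to D_\infty,\qquad \frac{\theta^\top\nabla J}{W}\to\nu,\qquad \frac{\|\theta\|\|\nabla J\|}{W}\le L+o(1),
$$

where $L=\max_{\|\theta\|=1}\|\nabla J_\infty\|/J_\infty$. These statements are uniform in $k\le\bar k$ and $\sigma\in\Sigma$.

Choose $\delta$ so that $\delta L\|D_\infty^{-1}\|\le\nu\zeta/8$ on $\Sigma$, and apply Theorem 1. There is an $R_0$ such that, while $\|\hat\theta\|\ge R_0$, (6) gives

$$
\frac{d}{dt}\Phi(z)=2z^\top D_\infty^{-1}\dot z=-2\nu k\kappa\,(1+\chi),\qquad|\chi(t)|\le\zeta/4.\tag{18}
$$

We also have $|\Phi(z)-\Phi(\hat\theta)|\le C(1+\|\hat\theta\|)$, with $C$ independent of $k\le\bar k$.

In (a), $\Phi$ is positive definite. Take $R$ so large that on $\{\Phi\ge R\}$ we have $\|\hat\theta\|\ge R_0$ and $|\Phi(z)-\Phi(\hat\theta)|\le\zeta\Phi(\hat\theta)/8$. By (18), $t_R$ is finite, and integrating (18) up to $t_R$ gives the estimate.

In (b), a large $R$ gives $\|\hat\theta(0)\|\ge2R_0$ and $\Phi(z(0))\le-R/2$. By (18), the inequality $\Phi(z)\le-R/2$ persists while $\|\hat\theta\|\ge R_0$, and for large $R$ it forces $\|\hat\theta\|\ge2R_0$. Thus (18) holds for all time, and $\|\hat\theta\|\to\infty$. Finally, (6) gives $\|\dot z\|=O(1/\|z\|)$, so $\|z(t)\|=O(\sqrt t)$. Hence $\Phi(\hat\theta)=\Phi(z)+O(\sqrt t)$, and the stated rate follows from (18). ∎

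*Proof of Theorem 4.* Since $\sigma^*>0$, we have $\beta<2$. Let $F(q)=c\beta q^3(2-\beta q^2)/(1+\beta q^2)$. With $x=\beta q^2$,

$$\frac{qF'(q)}{F(q)}=3-\frac{2x}{2-x}-\frac{2x}{1+x}.$$

This is strictly decreasing on $(0,1]$, so $F$ increases and then possibly decreases. Since $F(0)=0<\sigma<\sigma^*=F(1)$, there is a unique $q_c$ with $F<\sigma$ on $[0,q_c)$ and $F>\sigma$ on $(q_c,1]$. The value $q=q_c$ corresponds to the level (8).

The matrix $D$ is a scalar multiple of the identity. For fixed $\sigma$, that scalar is a continuous function of $J/J_c\in[0,\infty]$ and vanishes only at $1$. Choose $\delta$ so that it is at least $2\delta$ for $J\le(1-\zeta/4)J_c$ and at most $-2\delta$ for $J\ge(1+\zeta/4)J_c$. Take $\omega^*$ from Theorem 1. Since $\sqrt{\varepsilon_a}$ is a fixed multiple of $J_c$, Lemma 2(b) reduces the claim to warm initial states with $\zeta/2$ in place of $\zeta$.

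By homogeneity and $W\ge J$, for each $\eta$ there is an $R_0$, independent of $k$, such that all points with $\|\theta\|\ge R_0\kappa$ are $\eta$-regular. For small $k$, the remaining points are $\eta$-flat by Lemma 2(a). The solution therefore exists and is $C$-warm for all time, and Theorem 1(b), with $C$ in place of $B$, applies on every excursion outside the ball of radius $R_0\kappa$.

Enlarge $R_0$ so that $|J(z)/J(\hat\theta)-1|\le\zeta/8$ on these excursions. On the ball itself, $J=O(\kappa^\nu)=o(J_c)$, because $J_c$ is proportional to $\kappa$ and $\nu>1$. By (6),

$$
\pm\frac{d}{dt}J(z)\le-\delta k\kappa\,\frac{\|\nabla J(z)\|^2}{W(z)},
$$

with the upper sign where $J(z)\le(1-\zeta/4)J_c$ and the lower sign where $J(z)\ge(1+\zeta/4)J_c$.

In (a), $J(z)$ decreases at a rate bounded away from zero until $\hat\theta$ reaches the ball. Each later excursion starts with $J(z)=O(\kappa^\nu)$, and $J(z)$ decreases during it. Hence $\|\hat\theta\|=O(\kappa)$ from then on.

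In (b), $J(z)$ increases, so the ball is never reached. The rate of increase is bounded below on compact sets that avoid $0$. Hence $J(z)\to\infty$ and $\|\hat\theta\|\to\infty$. ∎

## V. Examples

The values below are evaluations of the formulas above, not simulation results.

### A. Quadratic Example

The quadratic example of [1] uses sinusoids with $r_1=r_2=1$, $(\omega_1',\omega_2')=(1,5)$ and $\beta=1$. By (3) and (7),

$$\sigma^*=\sigma_1=\frac{1}{8\sqrt2}\approx0.088,\qquad \sigma_2\approx0.018 .$$

The simulations of that example have $\sigma\ge100$, well above the threshold. For $\sigma_2<\sigma<\sigma_1$ and large $\omega$, Theorem 3 gives divergence from distant warm states in a cone about the first axis. For $\sigma<\sigma_2$ it gives divergence in every direction. At $a=0$, the squared distance grows at a rate close to $k^2/(2\omega_g)$.

Above the threshold, the return time from a distant point is close to $\omega_g\Phi_0/(4k^2)$. This expression does not contain the Hessian, although the required $\omega^*$ and $R$ may depend on it. So the curvature independence sought in [1] does hold far from the minimizer, with a travel time that is quadratic in the distance.

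For a scalar quadratic with $p=\sin\tau$, $\mu=2\sin\tau$, $\beta=1$ and $a\omega=k/16$, we find $q_c^2=1/2$. The boundary in Theorem 4 is then $J_c=a\omega\sqrt\varepsilon/(\sqrt2\,\omega_g)$.

### B. Signals with the Same Average System

The function $\beta(2-\beta)/(1+\beta)$ has maximum $4-2\sqrt3$. For the usual sinusoids, the rule $a\omega\,r_i\omega_i'\ge0.095\,k$ for all $i$ therefore gives $\sigma>\sigma^*$, whatever the filter rates.

No such constant works for all signals. Take $n=1$, $p=\sin\tau$ and $\mu=2\sin\tau+2A\cos\tau$. Since $\langle\cos\tau\,J(\theta+a\sin\tau)\rangle=0$, every $A$ gives the same average system. However, $c_1=\sqrt{1+A^2}/(4\sqrt2)$, so for $\beta<2$ the threshold grows without bound in $|A|$. At any prescribed $\sigma$ above the threshold for $A=0$, two seekers with identical average systems can move in opposite directions.

### C. Nonconvex Example

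The shifted Rosenbrock function $J=1+(1-\theta_1)^2+100(\theta_2-\theta_1^2)^2$ satisfies Assumption 3 after a translation, with $J^*=1$. Take sinusoids as in Section II, with $a=0$ and $\omega_v=4\omega_g$. The drift law becomes

$$\dot z\approx-\frac{k^2}{\omega_g}\nabla\log J(z).$$

Theorem 2(a) gives semiglobal practical convergence of $\hat\theta$ with no additive dither. Changing the filter rate to $\omega_v=\omega_g$ reverses the drift and divides its speed by eight.

## VI. Conclusions

At a large fixed rate, the RMSpESC is driven both by its dither and by its own oscillation. When $\omega_v<2\omega_g$, the second effect points uphill on positive costs, and it causes divergence below an explicit dither speed. When $\omega_v>2\omega_g$, it can replace the additive dither. The results concern static, noise-free costs and periodic signals satisfying Assumptions 1 and 2. They do not decide the borderline values $\sigma=\sigma_i$ or the location of the threshold at low dither rates.
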